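\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\nF}[1]{\|#1\|_{F,2}}

\title{Series Regression Without Gram Matrix Concentration:\\
With Application to Polynomials in Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A series estimator with $k$ terms converges in $L^2$ at the rate $\sqrt{k/n}+c_k$, where $c_k$ is the approximation error, provided that the sample Gram matrix is well conditioned. We propose sequential component regression (SCR), which attains this rate at sample sizes where that matrix degenerates. It needs neither the distribution of the covariates nor a bound on the regression function. The requirement is that a truncated version of the smallest population eigenvalue stays away from zero at truncation level $nk^{-\varepsilon}$, for some fixed $\varepsilon>0$. The same condition at level $n$ is necessary for every design, and when the design is unknown the factor $k^{\varepsilon}$ cannot be replaced by any $k^{o(1)}$. A variant of SCR has sub-Gaussian deviations under a finite variance assumption. For polynomials of degree two in each of many covariates, the required sample size falls from $k^2$ to about $k^{1.26}$.
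\end{abstract}

\section{Introduction}

Series regression is attractive in applied work because it is flexible and still returns coefficients that can be inspected. Its weakness is the amount of data that the theory asks for. Let $p(x)$ be a dictionary of $k$ functions whose population Gram matrix has eigenvalues bounded above and away from zero, and let $\xi_k=\sup_x\|p(x)\|$. Klosin and Vives-i-Bastida (2022, Theorem 2.1) bound the $L^2$ error of least squares by
\begin{equation}\label{eq:old}
O_p\Big[\Big(\xi_k\sqrt{\tfrac{\log n}{n}}+1\Big)\Big(\sqrt{\tfrac kn}+c_k\Big)\Big],
\end{equation}
and give a tail bound for sub-Gaussian noise. Their proof rests on concentration of the sample Gram matrix and covers the range $n\gtrsim\xi_k^2\log n$. For tensor-product polynomials $\xi_k$ is of order $k$, so this range starts above $k^2$.

This paper asks how far below that range the rate $\sqrt{k/n}+c_k$ can be obtained when the distribution of the covariates, which we call the design, is unknown.

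Our main result replaces $\xi_k$ by a \emph{truncated minimum eigenvalue} $\theta(N)$. This quantity equals the smallest eigenvalue of the population Gram matrix for $N\ge\xi_k^2$, but it can be of constant order for far smaller $N$. If it is, then $Nk^{\varepsilon}$ observations suffice, for any fixed $\varepsilon>0$. The estimator, sequential component regression (SCR), is a short sequence of principal component regressions. The first factor in \eqref{eq:old} disappears, and $\xi_k$ may be infinite. We also obtain a tail bound that involves neither $\xi_k$ nor sub-Gaussian noise.

Second, we show that little more is possible. For every design, no estimator attains the rate unless $\theta(n)$ is of constant order. Hence SCR matches an oracle that knows the design, at the cost of a factor $k^\varepsilon$ in the sample size. This cost is unavoidable: on a suitable family of designs the oracle needs $O(k\log k)$ observations, while no estimator that lacks the design succeeds with $k^{1+o(1)}$. Changing the estimator is also unavoidable, since least squares can need $k^2$ observations where SCR needs $k^{1+\varepsilon}$.

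Third, we apply the results to tensor-product polynomials in many covariates with an unknown density, and we find the exact exponent of $k$ in the required sample size.

\paragraph{Relation to the literature.}
Three lines of work are relevant. The first controls the Gram matrix through $\xi_k$. The condition $\xi_k^2k/n\to0$ of Newey (1997) was weakened to a sample size of order $\xi_k^2$ times a logarithm by Cohen et al.\ (2013), Hsu et al.\ (2014), Belloni et al.\ (2015) and Chen and Christensen (2015). A condition of this kind is still used in recent work, such as Maran and Szepesv\'ari (2026). Chen and Price (2019) show that it is sharp for the \emph{worst} design with a given $\xi_k$, which leaves room for improvement at particular designs.

The second line bounds only the smallest sample eigenvalue, using small-ball or moment conditions (Yaskov, 2014; Koltchinskii and Mendelson, 2015; Oliveira, 2016; Mourtada, 2022). Our $\theta(N)$ extends Yaskov's truncated second moment from directions to subspaces. Both lines need the smallest sample eigenvalue to stay away from zero. SCR attains the rate whenever that happens on one of its folds, and also in regimes where this eigenvalue tends to zero.

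The third line drops all conditions on the design by clipping or shrinking the predictions (Gy\"orfi et al., 2002; Forster and Warmuth, 2002; Mourtada et al., 2022). The noise variance is then replaced by $\sup_xE[y^2|x]$, and the fit is no longer a series. These bounds give the rate for uniformly bounded regression functions and noise of constant order. The assumptions behind \eqref{eq:old} do not bound the regression function, and our rates do not depend on its size.

Several of our tools have precedents. Counting the functions in a space that concentrate on a small set goes back to Landau (1967). Recursion on a shrinking subspace was used for robust mean estimation by Lai et al.\ (2016). Entropy thresholds for sample sizes appear in Chatterjee and Diaconis (2018). The functional in Section 4 is a channel relative entropy of the kind studied by Cooney et al.\ (2016), and we handle it by the grouping of eigenvalues in Hayashi (2002).

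\paragraph{Notation.}
We write $E$ for expectation and $\mathbb E_j$ for the average over the $j$th fold of the sample. The Euclidean, operator, Frobenius and $L^2(F)$ norms are $\|\cdot\|$, $\|\cdot\|_{op}$, $\|\cdot\|_{HS}$ and $\nF{\cdot}$. The orthogonal projection onto $V\subset\mathbb R^k$ is $P_V$, and $a\wedge b=\min\{a,b\}$. Proofs are in the Appendix.

\section{Theoretical results}

All objects below may change with $n$. The dictionary $p:\mathcal X\to\mathbb R^k$ is known and the design $F$ is not.

\begin{assumption}[Sampling model]\label{as:model}
The pairs $(y_i,x_i)$, $i=1,\dots,n$, are i.i.d., with $x_i\sim F$ and
\[
y_i=g(x_i)+\epsilon_i,\qquad E[\epsilon_i|x_i]=0,\qquad E[\epsilon_i^2|x_i]\le\bar\sigma^2 .
\]
The function $g$ and the entries of $p$ are in $L^2(F)$. The matrix $Q=E[pp']$ is nonsingular and $\|Q\|_{op}\le\bar\lambda$. With $\beta=Q^{-1}E[pg]$ and $r_g=g-p'\beta$, the function $g$ belongs to $\mathcal G=\{g:\nF{r_g}\le c_k\}$.
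\end{assumption}

The class $\mathcal G$ is the largest one allowed in \eqref{eq:old}. A lower bound on the eigenvalues of $Q$ says that the dictionary varies in every direction. It does not say that a sample will show this variation, which may come from rare and very large values. The following definition discounts such values.

\begin{definition}[Truncated minimum eigenvalue]
For $N>0$,
\begin{equation}
\theta(N)=\min_{P}\ \frac{E\big[\|Pp(x)\|^2\wedge N\big]}{\rank P},
\end{equation}
where $P$ ranges over the nonzero orthogonal projections of $\mathbb R^k$.
\end{definition}

The function $\theta$ is nondecreasing and concave. It satisfies $\theta(N)\le\lambda_{\min}(Q)\wedge(N/k)$, and $\theta(N)=\lambda_{\min}(Q)$ for $N\ge\xi_k^2$. If two designs have a density ratio between $1/K$ and $K$, their values of $\theta(N)$ differ by at most a factor $K$. Our main result concerns the two estimators defined in Section 3.

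\begin{theorem}[$L^2$ rates]\label{th:main}
Let Assumption \ref{as:model} hold and let $\theta(N)\ge\theta_0>0$.
\begin{enumerate}
\item[(i)] Let $\hat g=p'\hat\beta$ be SCR with $L\le n$ folds of size $m=\lfloor n/L\rfloor$. For every $t>0$,
\begin{equation}\label{eq:finite}
\Pr\Big(\nF{\hat g-g}>t\big(\bar\sigma\sqrt{k/m}+c_k\big)\Big)
\le\frac{2}{t^2}\Big(\frac{9\bar\lambda}{\theta_0}\Big)^{L}
+k\Big(\frac{128\bar\lambda^2N}{\theta_0^3\,m}\Big)^{L/2}.
\end{equation}
In particular, if $L$, $\bar\lambda$ and $\theta_0$ are fixed and $Nk^{2/L}/n\to0$, then
\begin{equation}\label{eq:rate}
\nF{\hat g-g}=O_p\big(\bar\sigma\sqrt{k/n}+c_k\big).
\end{equation}
\item[(ii)] For each $\varepsilon\in(0,1]$ there is $C=C(\varepsilon,\bar\lambda,\theta_0)$ with the following property. If $\delta\in(0,1/2]$ and $n\ge CNk^{\varepsilon}\log(1/\delta)$, then robust SCR, denoted $\tilde g$, satisfies
\begin{equation}\label{eq:tail}
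\Pr\bigg(\nF{\tilde g-g}>C\Big(\bar\sigma\sqrt{\frac{k+\log(1/\delta)}{n}}+c_k\Big)\bigg)\le\delta .
\end{equation}
\end{enumerate}
\end{theorem}

The only tuning parameter in part (i) is $L$, so the bound holds for all pairs $(N,\theta_0)$ at once. Nothing is lost relative to the classical theory. Inequality \eqref{eq:anylambda} in the proof also gives \eqref{eq:rate} whenever the smallest eigenvalue of the first fold's Gram matrix is bounded away from zero in probability. This is the case under the usual eigenvalue assumption when $\xi_k^2\log k/n\to0$.

The noise term in \eqref{eq:tail} has the order obtained with Gaussian errors and an orthonormal fixed design. Here it requires only second moments of the noise and of $r_g$.

The next theorem shows that the condition on $\theta$ is needed at each individual design. In our lower bounds an estimator is any measurable, possibly randomized, rule with values in $L^2(F)$. We state the bounds for noiseless data. They extend to independent noise of any given law, because an estimator can add such noise itself.

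\begin{theorem}[Necessity]\label{th:nec}
Fix $F$ and $p$ with $Q\succeq\underline\lambda I$, where $\underline\lambda>0$, and let $c_k>0$. For every estimator, even one that depends on $F$ and $c_k$, there is $g\in\mathcal G$ such that with noiseless data
\[
\Pr\bigg(\nF{\hat g-g}\ge\Big(\frac1{10}\sqrt{\frac{\underline\lambda}{\theta(\underline\lambda n)}}-1\Big)c_k\bigg)\ge\frac13 .
\]
\end{theorem}

Suppose that the eigenvalues of $Q$ are bounded above and away from zero. Suppose also that $\bar\sigma\sqrt{k/n}=O(c_k)$, as when $k$ balances the two errors. If any estimator attains \eqref{eq:rate} uniformly over $\mathcal G$ from $n_0$ observations, then $\theta(\underline\lambda n_0)$ is bounded away from zero. By Theorem \ref{th:main}, SCR then attains \eqref{eq:rate} as soon as $n/(n_0k^{2/L})\to\infty$.

One might expect that a better method would turn the factor $k^{2/L}$ into a power of $\log k$. This is false.

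\begin{theorem}[Cost of an unknown design]\label{th:cost}
Let $n\ge k$ and $c_k>0$, and let $h\ge1$ be an integer with $(2n/k)^{11h^2}\le k$. There are a dictionary of size $k$ and a family $\mathcal F$ of designs, each with $\|Q\|_{op}\le5$ and $\theta(k)\ge1/700$, for which the following hold with noiseless data.
\begin{enumerate}
\item[(i)] For every estimator based on $n$ observations there are $F\in\mathcal F$ and $g\in\mathcal G$ such that
\[
\Pr\big(\nF{\hat g-g}\ge2^{h/2}c_k/6\big)\ge1/3 .
\]
\item[(ii)] For each $F\in\mathcal F$, an estimator that uses $F$ and $Ck\log k$ observations has error at most $Cc_k$ with probability at least $0.9$, for all $g\in\mathcal G$. Here $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

If $n=k^{1+o(1)}$, we can let $h\to\infty$. Thus, for $k\to\infty$ and $n\ge k$, the rate \eqref{eq:rate} can be guaranteed for all models with $\|Q\|_{op}\le5$ and $\theta(k)\ge1/700$, without knowledge of $F$, if and only if
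\[
\liminf\ \frac{\log(n/k)}{\log k}>0 .
\]
Least squares does much worse on the same class.

\begin{proposition}[Least squares]\label{pr:ls}
Let $n\to\infty$, $n/k^2\to0$ and $c_k>0$. There are noiseless models with $\|Q\|_{op}\le5$, $\theta(k)\ge1/700$, $\xi_k\asymp k$ and $g\in\mathcal G$ in which the error of least squares is at least of order $c_k\,\xi_k/\sqrt n$ in probability.
\end{proposition}

So, up to its logarithm, the first factor in \eqref{eq:old} is a real cost of least squares. A finer analysis of that estimator could not give Theorem \ref{th:main}.

\section{Sequential Component Regression}

Least squares estimates every direction from the same sample, including directions in which that sample barely varies. A small approximation error can then produce a large coefficient. SCR estimates only the directions in which the current fold varies enough, and passes the others to a new fold.

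For a symmetric matrix $A$ acting on a subspace and a threshold $\lambda>0$, let $A^{+}$ invert $A$ on the span of its eigenvectors with eigenvalue at least $\lambda$, and vanish on the orthogonal complement.

\medskip
\noindent\textbf{Algorithm 1 (SCR).} Split the sample into $L$ folds of size $m$. Given $\lambda$, start from $b_0=0$ and $V_1=\mathbb R^k$. For $j=1,\dots,L$:
\begin{enumerate}
\item Put $P_j=P_{V_j}$ and form $\hat Q_j=P_j\mathbb E_j[pp']P_j$, acting on $V_j$.
\item Write $V_j=W_j\oplus V_{j+1}$, where $W_j$ is spanned by the eigenvectors of $\hat Q_j$ with eigenvalue at least $\lambda$ and $V_{j+1}$ by the others.
\item Set $b_j=b_{j-1}+\hat Q_j^{+}\,\mathbb E_j[p\,(y-p'b_{j-1})]$.
\end{enumerate}
Return $\hat\beta=b_L$ for the largest $\lambda\in\{2^i:i\in\mathbb Z\}$ such that $V_{L+1}=\{0\}$. If there is none, return $0$.
\medskip

The choice of $\lambda$ uses only the covariates, so SCR is linear in the responses. With $L=1$ it is least squares whenever the Gram matrix is invertible. Like the partitioned regression of Klosin and Vives-i-Bastida (2022), it works with blocks of regressors. Here the data choose the blocks and together they span the whole dictionary, so $c_k$ does not increase.

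The number of folds governs a trade-off. Each fold multiplies the expected dimension of the remaining subspace by $O(\sqrt{N/m})$. Each fold also treats the error of the earlier ones as approximation error, which costs a constant factor. These effects give the two terms of \eqref{eq:finite}.

For the tail bound we replace averages by the mean estimator of Lugosi and Mendelson (2019), whose guarantee is recalled in the Appendix. The resulting method uses $\varepsilon$, $\delta$, $N$, $\theta_0$ and $\bar\lambda$, but not $F$, $\bar\sigma$ or $c_k$.

\medskip
\noindent\textbf{Algorithm 2 (robust SCR).} Put $L=\lceil4/\varepsilon\rceil$, $T=4\bar\lambda Nk^{1/L}/\theta_0$ and $\delta'=\delta/(2L+2L^2)$.
\begin{enumerate}
\item Split half of the sample into $B=\lceil8\log(2/\delta)\rceil$ equal blocks and run SCR with $L$ folds on each. Let $b$ be the estimate that is the centre of the smallest ball containing more than half of the $B$ estimates. This selection rule is from Nemirovski and Yudin (1983); see also Hsu and Sabato (2016).
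\item Split the other half into $L+L^2$ equal folds. On the first $L$, construct $V_j$ and $W_j$ as in Algorithm 1 with $\lambda=\theta_0/4$, replacing $\hat Q_j$ by
\[
\hat M_j=P_j\mathbb E_j[\omega_jpp']P_j,\qquad\omega_j=1\{\|P_jp\|^2\le T\}.
\]
\item Repeat the following sweep $L$ times. For $j=1,\dots,L$, use a new fold to compute the Lugosi--Mendelson estimate $\hat\mu$ of $E[\omega_jP_jp\,(y-p'b)]$ at level $\delta'$, and replace $b$ by $b+\hat M_j^{+}\hat\mu$.
\end{enumerate}
Return $\tilde g=p'b$.

\section{Application: Polynomials in many covariates}

\subsection{Setting}

Fix $J\ge1$. Let $\phi=(\phi_0,\dots,\phi_J)'$ be the Legendre polynomials, orthonormal for the uniform law on $[-1,1]$, and let $E_0$ denote expectation under that law. The full interaction dictionary in $d$ covariates is
\[
p(x)=\phi(x^1)\otimes\dots\otimes\phi(x^d),\qquad k=(J+1)^d,\qquad\xi_k=k .
\]
The design has an unknown density between $1/K$ and $K$ with respect to the uniform law on $[-1,1]^d$, where $K$ is fixed. The conditions based on $\xi_k$ ask for $n\gtrsim k^2\log k$.

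For a positive semidefinite matrix $\rho$ of order $J+1$ with trace one, put $w_\rho=\phi'\rho\phi$. Define
\begin{equation}\label{eq:H}
H=\max_\rho\big\{E_0[w_\rho\log w_\rho]-\tr(\rho\log\rho)\big\},\qquad
\bar H=\lambda_{\max}\big(E_0[\phi\phi'\log\|\phi\|^2]\big),
\end{equation}
and set $\gamma_J=H/\log(J+1)$ and $\bar\gamma_J=\bar H/\log(J+1)$.

\subsection{Required sample size}

\begin{corollary}[Polynomial regression]\label{co:poly}
We have $\gamma_J\le\bar\gamma_J<2$. Fix $\varepsilon>0$ and let $d\to\infty$.
\begin{enumerate}
\item[(i)] If $n\ge k^{\gamma_J+\varepsilon}$, then SCR with any fixed $L>4/\varepsilon$ attains \eqref{eq:rate}.
\item[(ii)] If $n\le k^{\gamma_J-\varepsilon}$, there are $A_d\to\infty$ such that every estimator has error at least $A_dc_k$ with probability at least $1/3$, for some $g\in\mathcal G$ and noiseless data.
\item[(iii)] If $n\le k^{\bar\gamma_J-\varepsilon}$, the smallest eigenvalue of the sample Gram matrix tends to zero in probability.
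\end{enumerate}
\end{corollary}

\begin{table}[h]
\centering
\caption{Exponents of $k$ in the sample size}
\medskip
\begin{tabular}{lccc}
\toprule
& Condition on $\xi_k$ & Gram matrix barrier $\bar\gamma_J$ & SCR, $\gamma_J$\\
\midrule
$J=1$ & 2 & 1.42 & 1.17\\
$J=2$ & 2 & 1.49 & 1.26\\
\bottomrule
\end{tabular}

\medskip
{\footnotesize Note: The last two columns are rounded numerical evaluations of \eqref{eq:H}. No proof uses them.}
\end{table}

By part (iii), no argument that bounds the smallest sample eigenvalue by a constant can go below the exponent $\bar\gamma_J$. This includes the small-ball method. Table 1 shows that SCR goes below it by a power of $k$, and part (ii) shows that no estimator has a smaller exponent. Part (iii) concerns the Gram matrix only. We do not determine the exact threshold for least squares in this example.

\section{Conclusion}

The rate $\sqrt{k/n}+c_k$ does not require a well-conditioned sample Gram matrix. Under the usual eigenvalue assumption, the truncated minimum eigenvalue determines the required sample size up to an arbitrarily small power of $k$. One estimator achieves this for all designs, and some power of $k$ is the price of not knowing the design.

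One quantitative question remains. Let $k\log^2k\le n\le k^2$ and $\ell=\log k/\log(2n/k)$. For the class in Theorem \ref{th:cost}, our results place the best multiplier of $c_k$ between orders $e^{c\sqrt\ell}$ and $e^{C\ell}$. They settle when it is bounded, but not how fast it grows.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Belloni, A., V. Chernozhukov, D. Chetverikov and K. Kato (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. \emph{J. Econometrics} 186.
\item Chatterjee, S. and P. Diaconis (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28.
\item Chen, J. and H. Rubin (1986). Bounds for the difference between median and mean of gamma and Poisson distributions. \emph{Statist. Probab. Lett.} 4.
\item Chen, X. and T. Christensen (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. \emph{J. Econometrics} 188.
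\item Chen, X. and E. Price (2019). Active regression via linear-sample sparsification. \emph{COLT}.
\item Cohen, A., M. Davenport and D. Leviatan (2013). On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13.
\item Cooney, T., M. Mosonyi and M. Wilde (2016). Strong converse exponents for a quantum channel discrimination problem and quantum-feedback-assisted communication. \emph{Comm. Math. Phys.} 344.
\item Forster, J. and M. Warmuth (2002). Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} 64.
\item Gy\"orfi, L., M. Kohler, A. Krzy\.zak and H. Walk (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item Hayashi, M. (2002). Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing. \emph{J. Phys. A} 35.
\item Hsu, D., S. Kakade and T. Zhang (2014). Random design analysis of ridge regression. \emph{Found. Comput. Math.} 14.
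\item Hsu, D. and S. Sabato (2016). Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.} 17.
\item Klosin, S. and J. Vives-i-Bastida (2022). Bagged polynomial regression: with application to environmental prediction. arXiv:2205.08609.
\item Koltchinskii, V. and S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}
\item Lai, K., A. Rao and S. Vempala (2016). Agnostic estimation of mean and covariance. \emph{FOCS}.
\item Landau, H. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.} 117.
\item Lugosi, G. and S. Mendelson (2019). Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.} 47.
\item Maran, D. and C. Szepesv\'ari (2026). Beyond least squares: uniform approximation and the hidden cost of misspecification. arXiv:2612.22499.
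\item Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.} 50.
\item Mourtada, J., T. Va\v skevi\v cius and N. Zhivotovskiy (2022). Distribution-free robust linear regression. \emph{Math. Stat. Learn.} 4.
\item Nemirovski, A. and D. Yudin (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item Newey, W. (1997). Convergence rates and asymptotic normality for series estimators. \emph{J. Econometrics} 79.
\item Oliveira, R. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166.
\item Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\item Yaskov, P. (2014). Lower bounds on the smallest eigenvalue of a sample covariance matrix. \emph{Electron. Commun. Probab.} 19.
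\end{list}}

\appendix
\section{Proofs of Results}

We write $r=r_g$. The first lemma says that trimming large values of the dictionary harms only a small share of the directions in any subspace. The second is used to bound $\theta$ in the examples.

\begin{lemma}\label{le:count}
Let $\theta(N)\ge\theta_0>0$ and $\|Q\|_{op}\le\bar\lambda$. For a subspace $V$ and $T>0$, put $\omega=1\{\|P_Vp\|^2\le T\}$ and $M=P_VE[\omega pp']P_V$, acting on $V$. Then at most $2\bar\lambda N\dim V/(\theta_0T)$ eigenvalues of $M$ are less than or equal to $\theta_0/2$.
\end{lemma}

\begin{proof}
Let $U\subset V$ be spanned by the corresponding eigenvectors and let $u=\dim U$. By Markov's inequality $\Pr(\omega=0)\le\bar\lambda\dim V/T$. Hence
\[
\theta_0u\le E[\|P_Up\|^2\wedge N]\le\tr(P_UM)+N\Pr(\omega=0)\le\frac{\theta_0u}2+\frac{\bar\lambda N\dim V}T .\qedhere
\]
\end{proof}

\begin{lemma}\label{le:cert}
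Let $\|Q\|_{op}\le\bar\lambda$. Suppose that $z:\mathcal X\to\mathbb R^k$ satisfies $\|z\|^2\le N$, $E[zz']\preceq I$ and $v'E[zp']v\ge\gamma\|v\|^2$ for all $v$, where $\gamma>0$. Then $\theta(N)\ge\gamma^2/(1+\bar\lambda^{1/2})^2$.
\end{lemma}

\begin{proof}
Let $P$ have rank $j$, and put $\tau=E[\|Pp\|^2\wedge N]$ and $A=\{\|Pp\|^2>N\}$. Then $NF(A)\le\tau$. The Cauchy--Schwarz inequality on $A^c$ and on $A$ gives
\[
\gamma j\le E[(Pz)'Pp]\le(j\tau)^{1/2}+(NF(A))^{1/2}(\bar\lambda j)^{1/2}\le(1+\bar\lambda^{1/2})(j\tau)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:main}(i)}

Put $s^2=c_k^2+\bar\sigma^2k/m$. Let $\mathcal A_\lambda$ be the event that $V_{L+1}=\{0\}$ at threshold $\lambda$.

\emph{Step 1: a fixed threshold.} Define $e_j=(I-P_{j+1})\beta-b_j$, which lies in $V_{j+1}^\perp$. Then $e_0=0$, and $e_L=\beta-b_L$ on $\mathcal A_\lambda$. We have
\[
y-p'b_{j-1}=p'P_j\beta+p'e_{j-1}+r+\epsilon .
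\]
Since $\hat Q_j^+=\hat Q_j^+P_j$, we also have $\hat Q_j^+\mathbb E_j[pp']P_j=\hat Q_j^+\hat Q_j=P_{W_j}$. The term in $\beta$ therefore cancels exactly:
\begin{equation}\label{eq:rec}
e_j=e_{j-1}-\hat Q_j^+\mathbb E_j[p\,(p'e_{j-1}+r+\epsilon)].
\end{equation}
The two terms on the right lie in $V_j^\perp$ and $W_j$, so they are orthogonal.

Let $S$ be the $k\times m$ matrix of the map $a\mapsto\hat Q_j^+\mathbb E_j[pa]$. Then $SS'=\hat Q_j^+/m\preceq I/(\lambda m)$. Condition on the earlier folds and on the covariates of fold $j$. The noise variables are then centred and independent, so the last term of \eqref{eq:rec} has expected squared norm at most
\[
\lambda^{-1}\big(\mathbb E_j[(p'e_{j-1}+r)^2]+\bar\sigma^2k/m\big).
\]
Now $e_{j-1}$ is independent of fold $j$ and $E[pr]=0$. Thus
\[
E\|e_j\|^2\le E\|e_{j-1}\|^2+\lambda^{-1}\big(\bar\lambda E\|e_{j-1}\|^2+s^2\big),
\]
and by induction
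\begin{equation}\label{eq:eL}
\bar\lambda E\|e_L\|^2\le\big[(1+\bar\lambda/\lambda)^L-1\big]s^2 .
\end{equation}

\emph{Step 2: the selected threshold.} The bracket in \eqref{eq:eL} is a convex function of $1/\lambda$ that vanishes at zero, so doubling $\lambda$ at least halves it. Fix $\lambda$ in the grid. On $\mathcal A_\lambda$ the selected threshold is one of $\lambda,2\lambda,4\lambda,\dots$, so $\|\hat\beta-\beta\|^2$ is at most the sum of $\|e_L\|^2$ over these thresholds. Since $\nF{\hat g-g}^2\le\bar\lambda\|\hat\beta-\beta\|^2+c_k^2$, we obtain
\begin{equation}\label{eq:anylambda}
E\big[\nF{\hat g-g}^2\,1_{\mathcal A_\lambda}\big]\le2(1+\bar\lambda/\lambda)^Ls^2 .
\end{equation}
This inequality does not use $\theta$, and $\mathcal A_\lambda$ contains the event $\lambda_{\min}(\mathbb E_1[pp'])\ge\lambda$.

\emph{Step 3: termination.} Take the grid point $\lambda\in(\theta_0/8,\theta_0/4]$ and put $k_j=\dim V_j$. Condition on the first $j-1$ folds. Let $M$ be as in Lemma \ref{le:count} with $V=V_j$, and let $\hat M$ be its sample version on fold $j$. Since $\hat Q_j\succeq\hat M$, the matrix $\hat M$ has at least $k_{j+1}$ eigenvalues below $\theta_0/4$.

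By the Hoffman--Wielandt inequality, the squared differences between the ordered eigenvalues of $\hat M$ and $M$ sum to at most $\|\hat M-M\|_{HS}^2$. Together with Lemma \ref{le:count}, this gives
\[
k_{j+1}\le\frac{2\bar\lambda Nk_j}{\theta_0T}+\frac{16}{\theta_0^2}\|\hat M-M\|_{HS}^2 .
\]
The conditional mean of $\|\hat M-M\|_{HS}^2$ is at most $E[\omega\|P_jp\|^4]/m\le T\bar\lambda k_j/m$. Choosing $T=(N\theta_0m/8)^{1/2}$ yields
\[
Ek_{j+1}\le\Big(\frac{128\bar\lambda^2N}{\theta_0^3m}\Big)^{1/2}Ek_j .
\]
Therefore $\Pr(\mathcal A_\lambda^c)\le Ek_{L+1}$ is bounded by the last term of \eqref{eq:finite}. The other term follows from \eqref{eq:anylambda} and Markov's inequality, because $1+\bar\lambda/\lambda\le9\bar\lambda/\theta_0$. \qed

\subsection{Proof of Theorem \ref{th:main}(ii)}

We use two published results.
\begin{itemize}
\item Tropp (2012, Theorem 1.4). If $X_i$ are independent centred symmetric $k\times k$ matrices with $\|X_i\|_{op}\le T$ and $\|\sum_iEX_i^2\|_{op}\le v$, then
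\[
\Pr\Big(\big\|\textstyle\sum_iX_i\big\|_{op}\ge u\Big)\le2k\exp\{-u^2/(2v+2Tu/3)\}.
\]
\item Lugosi and Mendelson (2019, Theorem 1). There is an absolute constant $C_0$ and, for each $\delta'$, an estimator $\hat\mu$ with the following property. Given $m\ge C_0\log(2/\delta')$ i.i.d.\ vectors with mean $\mu$ and covariance $\Sigma$, with probability at least $1-\delta'$,
\[
\|\hat\mu-\mu\|\le C_0\big\{\big(\tr\Sigma+\|\Sigma\|_{op}\log(2/\delta')\big)/m\big\}^{1/2}.
\]
\end{itemize}
Below, $C$ depends only on $(\varepsilon,\bar\lambda,\theta_0)$ and may change between lines. Put $t=\log(1/\delta)$ and $s=c_k+\bar\sigma\sqrt{(k+t)/n}$, and let $m$ be the fold size in the second half of the sample. By hypothesis $m/(Nk^{4/L}t)$ exceeds a constant that we may take as large as we wish. Recall that $N\ge\theta_0k$ and $Q\succeq\theta_0I$.

\emph{Step 1: the starting value.} By part (i), each of the $B$ estimates is within $D=C(c_k+\bar\sigma\sqrt{kt/n})$ of $\beta$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are within $D$, except with probability $e^{-B/8}\le\delta/2$. In that case the selected ball has radius at most $2D$ and contains one of these estimates. So $\|b-\beta\|\le3D\le C\sqrt k\,s$.

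\emph{Step 2: the subspaces.} Put $M_j=P_jE[\omega_jpp']P_j$, with $V_j$ held fixed in the expectation, and $\eta=\theta_0k^{-1/L}/4$. Apply Tropp's inequality conditionally on the earlier folds, with $v=mT\bar\lambda$. We have
\[
T\eta^{-2}\log(2k/\delta')\le CNk^{4/L}t ,
\]
so $\|\hat M_j-M_j\|_{op}\le\eta$ with probability at least $1-\delta'$. When this holds, Weyl's inequality and Lemma \ref{le:count} give $\dim V_{j+1}\le\frac12k^{-1/L}\dim V_j$. If it holds for all $j$, then $V_{L+1}=\{0\}$.

\emph{Step 3: one update.} Condition on all earlier data. Put $\Delta=\beta-b$ and $Z=\omega_jP_jp\,(y-p'b)$. The covariance $\Sigma$ of $Z$ satisfies
\[
\tr\Sigma\le T(\bar\lambda\|\Delta\|^2+c_k^2)+\bar\sigma^2\bar\lambda k,\qquad
\|\Sigma\|_{op}\le T(\bar\lambda\|\Delta\|^2+c_k^2)+\bar\sigma^2\bar\lambda .
\]
Since $Tt/m\le C\eta^2$, we get $\|\hat\mu-EZ\|\le C(\eta\|\Delta\|+s)$ with probability at least $1-\delta'$. Moreover,
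\[
EZ=M_j\Delta+E\big[\omega_jP_jp\,\{p'(I-P_j)\Delta+r\}\big],
\]
and the last term has norm at most $\bar\lambda\|(I-P_j)\Delta\|+\bar\lambda^{1/2}c_k$.

The new error $\Delta^{\rm new}=\Delta-\hat M_j^+\hat\mu$ differs from $\Delta$ only in $W_j$. Using $\hat M_j^+\hat M_j=P_{W_j}$, $\|\hat M_j^+\|_{op}\le4/\theta_0$ and Step 2, we find
\begin{equation}\label{eq:update}
\|P_{W_j}\Delta^{\rm new}\|\le C\big(\|(I-P_j)\Delta\|+\eta\|\Delta\|+s\big).
\end{equation}

\emph{Step 4: the sweeps.} The events above hold together with probability at least $1-\delta/2-(L+L^2)\delta'=1-\delta$. Let a sweep start with error $\Delta^0$. Let $a_j$ be the norm of $(I-P_{j+1})\Delta$ after its $j$th update, with $a_0=0$. Just before that update $P_j\Delta=P_j\Delta^0$, so $\|\Delta\|\le a_{j-1}+\|\Delta^0\|$. By \eqref{eq:update},
\[
a_j\le C(a_{j-1}+\eta\|\Delta^0\|+s).
\]
Since $P_{L+1}=0$, the sweep ends with error $a_L\le C(k^{-1/L}\|\Delta^0\|+s)$. After $L$ sweeps the error is at most $C(k^{-1}\sqrt k\,s+s)\le Cs$. Finally, $\nF{\tilde g-g}\le\bar\lambda^{1/2}\|\Delta\|+c_k$. \qed

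\subsection{Proof of Theorem \ref{th:nec}}

Put $N=\underline\lambda n$ and $\vartheta=\theta(N)/\underline\lambda$, which is positive. We may assume $\vartheta\le1/32$, since otherwise the claim is trivial. Let $P$, of rank $j$, attain $\theta(N)$, and put $A=\{\|Pp\|^2>N\}$. Then
\[
nF(A)\le\vartheta j,\qquad E[\|Pp\|^21_{A^c}]\le\vartheta\underline\lambda j .
\]
Draw $b$ from the centred Gaussian law with covariance $\tau^2P$, where $\tau^2=c_k^2/(16\vartheta\underline\lambda j)$, and set $g=1_A\,p'b$. By Markov's inequality, with probability at least $15/16$ we have $\nF{g-p'b}\le c_k$, and hence $g\in\mathcal G$.

Also by Markov's inequality, with probability at least $15/16$ at most $j/2$ of the $x_i$ fall in $A$. The data then reveal at most $j/2$ linear functionals of $b$. The conditional law of $b$ is Gaussian, with covariance $\tau^2$ times a projection of rank $l\ge j/2$.

Let $p'\hat\beta$ be the $L^2(F)$ projection of $\hat g$ onto the span of the dictionary. A noncentral $\chi^2_l$ variable dominates a central one, whose median exceeds $l-2/3\ge l/3$ (Chen and Rubin, 1986). So $\|\hat\beta-b\|^2\ge\tau^2j/6$ with conditional probability at least $1/2$.

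With probability at least $\frac12\cdot\frac{15}{16}-\frac1{16}>\frac13$, we therefore have $g\in\mathcal G$ and
\[
\nF{\hat g-g}\ge\underline\lambda^{1/2}\|\hat\beta-b\|-c_k\ge\big((96\vartheta)^{-1/2}-1\big)c_k .
\]
Some fixed $g\in\mathcal G$ achieves at least this probability. \qed

\subsection{Proof of Theorem \ref{th:cost}}

The construction is a tree in which the coefficient of each node is masked by those of its children. The approximation error only has to mask the leaves, where the coefficients are exponentially small. By scaling we may take $c_k=2^{-h/2}$.

\emph{The dictionary.} Put $a=n/k\ge1$ and $R=\lceil100(2a)^{h+1}\rceil$. Take a tree of depth $h$ in which each internal node has $R$ \emph{slots} and each slot holds two children. Since $2R\le(2a)^{h+9}$, the tree has at most $2(2R)^h\le(2a)^{11h^2}\le k$ nodes. Add isolated nodes, counted as leaves, until there are $k$. Index the standard basis vectors $e_\nu$ by the nodes.

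The set $\mathcal X$ consists of the leaves and the pairs $(s,\alpha)$, where $s$ is a slot and $\alpha=\pm1$. For a leaf $\nu$, put $p(\nu)=\sqrt k\,e_\nu$. For a slot $s$ of the node $\nu$, with children $c$ and $c'$, put
\[
p(s,\alpha)=\sqrt k\,\big\{\tfrac12\alpha e_\nu+\sqrt R\,(e_c+e_{c'})\big\}.
\]

\emph{The designs.} Give each node a sign $\sigma_\nu$, and call a slot \emph{mixed} if its children have opposite signs. To draw from $F_\sigma$, choose a node $\nu$ uniformly. If it is a leaf, return it. Otherwise choose one of its slots $s$ uniformly and return $(s,\alpha)$. Here $\alpha$ is a fair sign if $s$ is mixed, and $\alpha=-\sigma_\nu\sigma_c$ if it is not.

Let $\mathcal F$ consist of those $F_\sigma$ for which every internal node has at least $R/4$ mixed slots. For any $\sigma$ and $v$,
\[
v'Qv\le\sum_{\text{leaves}}v_\nu^2+\tfrac12\sum_{\text{internal}}v_\nu^2+4\|v\|^2\le5\|v\|^2 .
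\]
Define $z=\sqrt k\,e_\nu$ at a leaf $\nu$, $z=\sqrt k\,\alpha e_\nu$ at the mixed slots of $\nu$, and $z=0$ elsewhere. Then $\|z\|^2\le k$ and $E[zz']\preceq I$. The matrix $E[zp']$ is diagonal. Its entry is $1$ at a leaf and half the fraction of mixed slots at an internal node. For $F_\sigma\in\mathcal F$, Lemma \ref{le:cert} with $\gamma=1/8$ gives $\theta(k)\ge1/700$.

\emph{The regression functions.} Put $b_\nu=\sigma_\nu(4R)^{-j/2}$ for a node of depth $j$, and $b_\nu=0$ for an isolated node. Let $g_\sigma$ equal $p'b$ at the points $(s,\alpha)$ and zero at the leaves. Under $F_\sigma$,
\[
\nF{g_\sigma-p'b}^2=(2R)^h(4R)^{-h}=c_k^2 ,
\]
so $g_\sigma\in\mathcal G$. At a slot of a node $\nu$ of depth $j$,
\[
g_\sigma(s,\alpha)=\tfrac12\sqrt k\,(4R)^{-j/2}u,\qquad u=\alpha\sigma_\nu+\sigma_c+\sigma_{c'} .
\]
Almost surely $u=\alpha\sigma_\nu$ if the slot is mixed and $u=-\alpha\sigma_\nu$ if it is not. This gives the key property:
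\begin{equation}\label{eq:mask}
\text{if $\sigma_c,\sigma_{c'}$ are independent fair signs, then $(\alpha,u)$ is uniform on $\{\pm1\}^2$ given $\sigma_\nu$.}
\end{equation}

\emph{Proof of (i).} Draw all signs independently and fairly. There are at most $(2R)^h$ internal nodes, and $R\ge400$ and $h\le\log_2(R/200)$. So Hoeffding's inequality gives
\[
\Pr(F_\sigma\notin\mathcal F)\le(2R)^he^{-R/8}\le e^{-R/16}\le e^{-25}.
\]

The list of leaves and slots drawn in the sample is independent of $\sigma$. Call a node of the tree \emph{reached} if every slot on its path from the root has been drawn. In particular, the root is reached. Fix a slot of a node of depth $j$. Each slot has probability $1/(kR)$ in each draw. So the probability that the node is reached and this slot is drawn at least twice is at most $\frac12(a/R)^{j+2}$. There are $(2R)^jR$ such slots. Hence some slot of a reached node is repeated with probability at most
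\[
\sum_{j=0}^{h-1}\frac{(2a)^ja^2}{2R}\le\frac{(2a)^{h+1}}{4R}\le\frac1{400}.
\]
By Markov's inequality, more than $R/8$ slots of the root are drawn with probability at most $8a/R\le1/50$.

Let $\mathcal E$ be the event that no slot of a reached node is repeated and that at least $R/8$ slots of the root are both undrawn and mixed. The three bounds give $\Pr(\mathcal E)\ge0.97$.

Condition on a list with no such repetition. Expose the root sign first. Then expose the drawn slots of reached nodes in order of depth, each together with the signs of its two children. These two signs are new at each step. By \eqref{eq:mask}, each observed pair $(\alpha,u)$ is uniform given everything exposed before it. These observations are therefore jointly independent of the root sign. The remaining observations involve only the signs of unreached nodes and independent coins.

It follows that, on $\mathcal E$, the root sign is fair given the data, the estimator's randomization and the signs of all unreached nodes. These variables determine $\mathcal E$ and the set $U$ of points in undrawn mixed slots of the root. The restriction of $F_\sigma$ to $U$ does not depend on the root sign. On $U$ we have $g_\sigma=\sigma_{\rm root}f$, where $f(s,\alpha)=\sqrt k\,\alpha/2$, and
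\[
\nF{f1_U}^2\ge\frac R8\cdot\frac1{kR}\cdot\frac k4=\frac1{32}.
\]
By the triangle inequality, $\nF{\hat g-g_\sigma}\ge32^{-1/2}>1/6$ for at least one of the two root signs. So this inequality and $F_\sigma\in\mathcal F$ hold together with probability at least $0.485-e^{-25}>1/3$. Fixing a suitable $\sigma$ proves (i).

\emph{Proof of (ii).} Run SCR with $L=\lceil\log_2(40k)\rceil$ folds of size $C_1k$, for a large absolute constant $C_1$. By \eqref{eq:finite} with $N=k$, this gives $\hat\beta$ with $\|\hat\beta-\beta\|\le k^{C}c_k$ with probability at least $0.95$.

Knowing $F$, we can form $\tilde z=E[zp']^{-1}z$. It satisfies $E[\tilde zp']=I$, $\|\tilde z\|^2\le64k$ and $E[\tilde z\tilde z']\preceq64I$. Add to $\hat\beta$ the average of $\tilde z\,(y-p'\hat\beta)$ over $640k$ new observations. If the error before this update is $\Delta$, the expected squared error after it is at most
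\[
\|E[\tilde zr]\|^2+\tfrac1{10}(5\|\Delta\|^2+c_k^2)\le\tfrac12\|\Delta\|^2+65c_k^2 .
\]
After $O(\log k)$ updates it is at most $131c_k^2$, and Markov's inequality completes the proof. \qed

\subsection{Proof of Proposition \ref{pr:ls}}

By scaling take $c_k=1$. Put $q=k-1$ and $\eta=\sqrt n/q$, so that $\eta\to0$. Use the basis $e_0,\dots,e_q$ and the following points, for $j=1,\dots,q$:
\[
\begin{array}{c|ccc}
x& 0&(j,1)&(j,2)\\\hline
F(\{x\})&1/2-1/q&1/(2q)&1/q^2\\
p(x)&\eta e_0&\sqrt q\,e_j&\sqrt q\,e_0+qe_j
\end{array}
\]
Once $\eta\le1$, we have $\|Q\|_{op}\le5/2$. Let $z$ equal $0$, $\sqrt q\,e_j$ and $\sqrt q\,e_0$ at the three kinds of point. Then $\|z\|^2\le k$, $E[zz']\preceq I$ and
\[
v'E[zp']v=v_0^2+v_0q^{-1/2}\sum_{j\ge1}v_j+\tfrac12\sum_{j\ge1}v_j^2\ge\|v\|^2/6 .
\]
Lemma \ref{le:cert} gives $\theta(k)\ge1/700$.

Let $g$ be the indicator of the point $0$, so that $g\in\mathcal G$. Let $n_0$, $n_{j1}$ and $n_{j2}$ be the sample counts. The least squares criterion is
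\[
n_0(1-\eta b_0)^2+\sum_{j\ge1}\big\{n_{j1}qb_j^2+n_{j2}(\sqrt q\,b_0+qb_j)^2\big\}.
\]
Minimizing over $b_1,\dots,b_q$ leaves $n_0(1-\eta b_0)^2+Db_0^2$ for some $D\ge0$. Taking $b_j=-b_0/\sqrt q$ when $n_{j2}>0$, and $b_j=0$ otherwise, shows that $D\le\sum_jn_{j1}n_{j2}$. Thus $ED\le n\eta^2/2$.

Since $n_0/n\to1/2$ in probability, every least squares solution satisfies
\[
1/\hat b_0=\eta+D/(\eta n_0)=O_p(\eta).
\]
Its error is at least $|\hat b_0|/\sqrt{700}-1$, and $1/\eta\asymp\xi_k/\sqrt n$. \qed

\subsection{Proof of Corollary \ref{co:poly}}

\emph{The maximizer.} The maximum in \eqref{eq:H} is attained, by continuity and compactness. We claim that a maximizer $\rho$ is positive definite. Otherwise, move along the segment from $\rho$ to $\rho_1=I/(J+1)$. The term $-\tr(\rho\log\rho)$ has right derivative $+\infty$. The other term is convex along the segment, with right derivative at least $E_0[(w_{\rho_1}-w_\rho)(1+\log w_\rho)]$. This is finite, because the logarithm of a nonzero nonnegative polynomial is integrable. So the objective increases, a contradiction.

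Write $w=w_\rho$. Since $\phi_0=1$, the function $\log w$ is bounded. The first-order condition says that $E_0[\phi\phi'\log w]-\log\rho$ is a multiple of $I$. Multiplying by $\rho$ and taking traces identifies the multiple:
\begin{equation}\label{eq:foc}
E_0[\phi\phi'\log w]-\log\rho=H\cdot I .
\end{equation}

Let $(\rho_i,u_i)$ be the eigenpairs of $\rho$, and let $\pi$ be the law of $(i,x)$ with density $\rho_i(u_i'\phi(x))^2$. Under $\pi$, the bounded variable $\log(w/\rho_i)$ has mean $H$. By Jensen's inequality its conditional mean given $x$ is at most $\log\|\phi(x)\|^2$. Hence $H\le E_0[w\log\|\phi\|^2]\le\bar H$. Also $\|\phi\|^2<(J+1)^2$ almost everywhere, so $\bar\gamma_J<2$.

For (i) and (ii) we first study $\theta$ under the uniform design, for which $Q=I$. Write $D=\rho^{\otimes d}=\sum_l\mu_l\Pi_l$, with distinct eigenvalues $\mu_l$ and spectral projections $\Pi_l$. There are at most $G=(d+1)^{J+1}$ terms. Put $W=p'Dp=\prod_{j}w(x^j)$, so that $EW=1$.

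\emph{Proof of (i).} Let $N=k^{\gamma_J+\varepsilon/2}$, and put
\[
z=\sum_l1\{\mu_l>W/N\}\,\Pi_lp .
\]
Then $\|z\|^2\le(N/W)\sum_l\mu_l\|\Pi_lp\|^2=N$. For $s>0$ we have $1\{\mu_l\le W/N\}\le(W/(N\mu_l))^s$. So, for a unit vector $v$,
\begin{align*}
E[(v'(p-z))^2]&\le GN^{-s}\sum_lE\big[W^s(v'\Pi_lD^{-s/2}p)^2\big]\\
&\le GN^{-s}\big\|\rho^{-s/2}E_0[w^s\phi\phi']\rho^{-s/2}\big\|_{op}^d=:\eta^2 .
\end{align*}
By \eqref{eq:foc}, the matrix inside the norm is $(1+sH)I+O(s^2)$. Since $N=e^{dH}k^{\varepsilon/2}$, a small fixed $s$ gives $\eta\to0$.

For a projection $P$ of rank $j$,
\[
\|Pp\|\le\|P(p-z)\|+\big(\|Pp\|\wedge\sqrt N\big).
\]
The left side has $L^2$ norm $\sqrt j$, and the first term on the right has $L^2$ norm at most $\eta\sqrt j$. Thus $\theta(N)\ge(1-\eta)^2$ for large $d$. Under $F$ we then have $\theta(N)\ge1/(2K)$ eventually, and $\|Q\|_{op}\le K$. Since $Nk^{2/L}/n\to0$, Theorem \ref{th:main}(i) applies.

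\emph{Proof of (ii).} Let $N'=k^{\gamma_J-\varepsilon/2}$. The weights $\mu_l\rank\Pi_l$ sum to one. Under the uniform design, therefore,
\begin{align*}
\theta(n)&\le\sum_l\mu_lE[\|\Pi_lp\|^2\wedge n]\\
&\le\sum_l\mu_lE\big[\|\Pi_lp\|^21\{W<N'\mu_l\}\big]+n\sum_l\mu_l\Pr(W\ge N'\mu_l).
\end{align*}
The first sum is the probability that $d$ independent copies of $\log(w/\rho_i)$, drawn under $\pi$, add up to less than $\log N'$. It tends to zero by the law of large numbers. By Markov's inequality the second term is at most $Gn/N'$, which also tends to zero. So $\theta(n)\to0$ under $F$ as well. Apply Theorem \ref{th:nec} with $\underline\lambda=1/K$.

\emph{Proof of (iii).} Now expectations are under $F$. Let $v_0$ be a unit top eigenvector of $E_0[\phi\phi'\log\|\phi\|^2]$. Put $v=v_0^{\otimes d}$ and $N=k^{\bar\gamma_J-\varepsilon/2}$. Under the law with density $(p'v)^2$ relative to the uniform law, $\log\|p\|^2$ is a sum of $d$ bounded i.i.d.\ terms with mean $\bar H$. Since the density of $F$ is at most $K$,
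\[
E\big[(p'v)^21\{\|p\|^2\le N\}\big]\to0 .
\]
Write $p_i=p(x_i)$ and define
\[
\chi_i=\frac{p_i\,(p_i'v)}{\|p_i\|^2}\,1\{\|p_i\|^2>N\},\qquad\tilde v=v-\sum_{i=1}^n\chi_i .
\]
Both $E\|\chi_i\|^2$ and $\|E\chi_i\|$ are at most $K/N$. Hence the sum of the $\chi_i$ over any fixed set of indices has second moment at most $\kappa=nK/N+(nK/N)^2$, which tends to zero. In particular $\|\tilde v\|\to1$ in probability. Furthermore,
\[
p_i'\tilde v=(p_i'v)\,1\{\|p_i\|^2\le N\}-p_i'\sum_{l\ne i}\chi_l ,
\]
and the last sum is independent of $p_i$. It follows that
\[
E\Big[\frac1n\sum_{i=1}^n(p_i'\tilde v)^2\Big]\le2E\big[(p'v)^21\{\|p\|^2\le N\}\big]+2K\kappa\to0 .
\]
The Rayleigh quotient of the sample Gram matrix at $\tilde v$ thus tends to zero in probability. \qed

\end{document}
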